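# Shortest Attack-Free Intervals for Detection and Identification of Sensor Attacks on Generic Noise-Free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinohara, Johansson, and Sandberg showed that sensor attacks on an unknown linear system can be detected and identified when the data contain a sufficiently long attack-free interval. We determine exactly how long that interval must be. The plant is noise-free, with $m$ inputs, $p$ sensors, and unknown order $n$, and its input carries a Gaussian watermark. The interval may lie anywhere, and any number of sensors may be compromised. The decision must be correct with probability one for almost every plant of every order. Detection then takes $n+(m+1)\lceil n/p\rceil$ attack-free samples, plus one if $p$ divides $n$. Identification against causal attacks takes $2n+m+1+(m+1-p)^+(\lceil n/p\rceil-1)$ samples. This is strictly more when $p\ge2$, because compromised sensors can frame an honest one. Against an attacker who edits the stored record, identification takes $(m+2)n+1$ samples for every $p$. All three lengths are attained with polynomially many exact arithmetic operations and no bound on the order.

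## I. Introduction

An operator without a model must judge the sensors by the recorded data alone. Model-based attack detection and identification [2], [3] are then unavailable. If a sensor may lie throughout the record, both tasks are impossible [4, Prop. 1].

The paper [5] therefore assumes an attack-free initial period. The paper [1] allows one attack-free interval of unknown location and length $\tau$, and adds a watermark to the input, as in [6], [7]. Its guarantees hold even if every sensor is compromised outside the interval. With the best choice of parameters, which requires knowing $n$, they are

$$
\tau\ge(m+p+1)(n+1)-1\ \text{ for detection},\qquad \tau\ge2(m+1)n+m\ \text{ for identification}.
$$

Its identification algorithm examines all $2^p$ sensor subsets. Its simulations succeed below these bounds, and it gives no lower bound.

The closest exact result concerns attack-free system identification. The paper [8] finds the shortest informative experiment under known bounds on the order and lag, and notes that random inputs attain it. For a generic plant of known order its length is $n+(m+1)\lceil n/p\rceil$, plus $m$ for a feedthrough term. For a single sensor this is at least $(m+2)n$. Our detection length is essentially the same count, obtained without an order bound.

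Identifying the compromised sensors raises a different problem. Short intervals can be exploited only by using all sensors jointly. The compromised sensors may then forge an interval that looks attack-free and whose model disagrees with an honest sensor elsewhere. We call this *framing*, a term from [9], which treats static, model-based estimation. Our main result determines how long such a forgery can last.

The contributions are as follows.

1. We find the exact interval lengths for almost-sure detection and identification on almost every plant of unknown order:

$$
\begin{aligned}
\tau_{\rm det}(n)&=n+(m+1)\lceil n/p\rceil+\mathbf 1_{\{p\mid n\}}&&\text{(detection)},\\
\tau_{\rm id}(n)&=2n+m+1+(m+1-p)^+(\lceil n/p\rceil-1)&&\text{(identification, causal attacks)},\\
\tau_{\rm off}(n)&=(m+2)n+1&&\text{(identification, offline attacks)}.
\end{aligned}
$$

   Knowing $n$ would save at most one sample in each case. For $p\ge m+1$, the product $mn$ disappears from $\tau_{\rm id}$, and further sensors give no gain.

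2. We construct a causal framing attack. On long records, it makes any identifier that succeeds at order $n$ with $\tau_{\rm id}(n)-1$ samples accuse an honest sensor almost surely, on almost every plant of order $n+1$.

3. We attain all three lengths with one polynomial-time test, which needs no order bound and no search over sensor subsets.

The table compares the lengths. Its first row has the dimensions simulated in [1].

| $(n,m,p)$ | Detection in [1] | $\tau_{\rm det}$ | Identification in [1] | $\tau_{\rm id}$ | $\tau_{\rm off}$ |
|---|---|---|---|---|---|
| $(20,1,5)$ | 146 | 29 | 81 | 42 | 61 |
| $(20,4,5)$ | 209 | 41 | 204 | 45 | 121 |

Section II formulates the problems. Sections III and IV treat detection and identification. Section V works through a framing attack, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $[i,j]$ is an integer interval, $\mathcal P=[1,p]$, and $t^+=\max(t,0)$. The vector $v^{[i,j]}$ stacks $v(i),\dots,v(j)$ and is empty if $j<i$. Tuples of vectors are also stacked. The $i$th row of $C$ is $C_i$. "Almost every" (a.e.) and "density" refer to Lebesgue measure, and "a.s." means almost surely. We repeatedly use that a nonzero polynomial vanishes only on a null set.

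## II. Problem Formulation

### A. System Model and Input Design

Fix $m,p\ge1$. The operator records $u(k)\in\mathbb R^m$ and $y(k)\in\mathbb R^p$, $k\in[0,N-1]$, from

$$
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+a(k).
$$

A *plant* of order $n\ge1$ is a tuple $\theta=(A,B,C,x(0))$ with $x(0)\in\mathbb R^n$. These tuples form a Euclidean space $\Theta_n$. We write $y^\theta(k)=Cx(k)$ for the attack-free output. The attacker knows $\theta$ and has a private random seed $\omega$. The operator knows neither $\theta$ nor $n$.

**Assumption 1.** The input is $u(k)=u_{\rm nom}(k)+w(k)$, where $w(k)\sim\mathcal N(0,\varphi^2I_m)$, $\varphi>0$, is independent of $(\omega,u^{[0,k-1]},u_{\rm nom}(k))$.

A quantity is *known at time $k$* if it is a measurable function of $(\omega,u^{[0,k-1]})$. An attack is *causal* if each $a(k)$ is known at time $k$. This is the information pattern of [1]. An *offline* attack is added to the stored record and may depend on $\omega$ and all of $u$.

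Under Assumption 1, the conditional density of $u$ given $\omega$ is positive everywhere. Hence the null events are the same for all nominal controllers and all $\varphi>0$. In the proofs we may therefore take $u$ to be standard Gaussian and independent of $\omega$.

### B. Attack-Free Intervals and Achievable Lengths

The compromised set is $\mathcal A^*=\{i:a_i\not\equiv0\}$. An attack is *$\tau$-clean* if, a.s., it vanishes at $\tau$ consecutive times in $[0,N-1]$. In [1], every nonzero $a(k)$ must also have support exactly $\mathcal A^*$. Our upper bounds do not need this restriction, and the attacks in our lower bounds obey it.

A *detector* is a Borel function of the record that decides whether $\mathcal A^*\neq\emptyset$. An *identifier* returns a subset of $\mathcal P$, which should equal $\mathcal A^*$. Such a rule is *correct at $(\theta,\tau)$* if it is a.s. right under every $\tau$-clean attack on $\theta$ of the class considered, including $a\equiv0$.

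A function $\tau(\cdot)$ is *achievable* if, for every sufficiently large $N$, one rule is correct at $(\theta,\tau(n))$ for every $n$ with $\tau(n)\le N$ and a.e. $\theta\in\Theta_n$.

**Problem 1.** Find all functions achievable for detection.

**Problem 2.** Find all functions achievable for identification, against causal and against offline attacks.

**Remark 1.** Without an order bound, some plants must be excluded. Adding $u_1(k-\tau)$ to every sensor for $k\ge\tau$ is a $\tau$-clean causal attack. Its record is the attack-free record of a plant with an extra delay line.

## III. Shortest Attack-Free Interval for Detection

### A. Preliminaries

**Lemma 1.** Let a vector $f$ and a subspace $S$ be known at time $k$, and let $E$ be a fixed matrix. A.s., $f+Eu(k)\in S$ implies $\operatorname{im}E\subseteq S$.

*Proof.* If $\operatorname{im}E\not\subseteq S$, then $\{v:f+Ev\in S\}$ is empty or a proper affine subspace. It is independent of $u(k)$. ∎

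Put $\sigma_L(k)=(x(k),u^{[k,k+L-1]})\in\mathbb R^{n+mL}$. The next lemma uses the argument of [10]; see also [8].

**Lemma 2.** Let $(A,B)$ be controllable and $L\ge1$. For each $t$, the vectors $\sigma_L(t),\dots,\sigma_L(t+n+mL-1)$ are a.s. a basis. The same holds for $L=0$ if $x(t)\ne0$ a.s.

*Proof.* We have $\sigma_L(k+1)=\bar A\sigma_L(k)+\bar Bu(k+L)$ for a controllable pair $(\bar A,\bar B)$, and $\sigma_L(t)\neq0$ a.s. Suppose that $\sigma_L(k+1)$ lies in $S=\operatorname{span}\{\sigma_L(t),\dots,\sigma_L(k)\}$. By Lemma 1, a.s. $\operatorname{im}\bar B\subseteq S$. The recursion then gives $\bar AS\subseteq S$, so $S$ is the whole space. ∎

Let $b$ be the first column of $B$. We call $(A,B,C)$, and any plant with these matrices, *regular* if the following hold.

- **(R1)** $A$ is invertible.
- **(R2)** For all $i\in\mathcal P$ and $r\in[0,n-1]$, with $L=\lceil(n-r)/p\rceil$, the rows of $C_iA^j$ ($0\le j<r+L$) and $CA^j$ ($0\le j<L$) together have rank $n$.
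- **(R3)** For all $i\in\mathcal P$ and $q\in[1,n]$, the matrix $[C_iA^{j+l}b]_{j,l=0}^{q-1}$ is nonsingular.

Almost every plant is regular, since each condition says that a polynomial is nonzero and each can be met. For (R2), take a cyclic shift $A$ and place the sensors so that the listed rows cover $r+pL\ge n$ consecutive coordinates. For (R3), take a delay line of length $q$.

By (R3), $(A,B)$ is controllable and every $(A,C_i)$ is observable. By (R2) with $r=0$, the observability index is at most $\lceil n/p\rceil$.

We also use the following fact.

- **(F)** If two systems have the same Markov parameters and the first is controllable, then every response of the first is a response of the second.

To see this, steer the first system from rest to its initial state and apply the same input to the second.

A *fit* of order $n'$ on a window $[t,t+\tau-1]$ is a regular triple $(A',B',C')$ of order $n'$, together with a state sequence $x'$ driven by $u$, such that:

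- $y(k)=C'x'(k)$ throughout the window;
- for each $L\in[1,\lceil n'/p\rceil]$, the vectors $\sigma'_L(k)=(x'(k),u^{[k,k+L-1]})$, $k\in[t,t+n'+mL-1]$, form a basis.

Sensor $i$ *contradicts* the fit if $y_i^{[0,N-1]}$ is not the response of $(A',B',C'_i)$ to $u$ from any initial state.

**Lemma 3.** Let $\tau\ge n'+(m+1)\lceil n'/p\rceil$.

1. On a window of length $\tau$, a fit of order $n'$ is unique up to similarity. It can be found or ruled out with polynomially many arithmetic operations and zero tests.
2. Let the plant be regular of order $n'$, under any attack. A.s., it is a fit on every attack-free window of length $\tau$, and exactly the sensors in $\mathcal A^*$ contradict it.

*Proof.* 1) With $\nu=\lceil n'/p\rceil$, solve the linear equations

$$
y(k+\nu)=Py^{[k,k+\nu-1]}+Qu^{[k,k+\nu-1]}
$$

for $(P,Q)$ on the window. If a fit exists, they are solvable by (R2). Both sides are then linear in $\sigma'_\nu(k)$, and these vectors span. Thus any solution holds on all trajectories of the fit and determines its transfer function. A regular triple is minimal, which gives uniqueness. Compute a minimal realization [11], solve for $x'(t)$, and check the defining conditions.

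2) The first claim is Lemma 2, applied to all windows. An honest sensor does not contradict the plant. If sensor $i$ does not contradict it, then $a_i(k)=C_iA^k\delta$ for some $\delta$. This sequence has $n'$ consecutive zeros, so observability and (R1) give $\delta=0$. ∎

### B. Attack Detection Condition

**Theorem 1.** Suppose that Assumption 1 holds. Against causal attacks, and also against offline attacks, $\tau(\cdot)$ is achievable for detection if and only if $\tau(n)\ge\tau_{\rm det}(n)$ for all $n$.

Moreover, if $N\ge2(m+4)n$, no detector is correct at $(\theta,\tau_{\rm det}(n)-2)$ for a.e. $\theta\in\Theta_n$, even if it is designed for this one order.

The lower bounds are proved in Appendix C. Sufficiency follows from the next algorithm.

### C. Attack Detection Algorithm

> **Algorithm 1** (window test with length function $\tau(\cdot)$)
>
> 1. For each $n'\ge1$ with $\tau(n')\le N$ and each window of length $\tau(n')$, compute the fit of order $n'$, if there is one.
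> 2. Return the set of sensors that contradict at least one of these fits.

There are at most $N^2$ pairs of an order and a window, and testing a sensor means solving a linear system. By Lemma 3, the cost is polynomial in $N$, $m$, and $p$.

The detector runs Algorithm 1 with $\tau_{\rm det}$ and raises an alarm if the result is nonempty.

*Proof of sufficiency in Theorem 1.* By Lemma 3, every nonzero $\tau_{\rm det}(n)$-clean attack on a regular plant is a.s. detected. It remains to exclude false alarms. Let $a\equiv0$, and consider a fit of order $n'$ on a window starting at $t$.

If $n'=n$, the fit is a.s. the true plant by Lemma 3, and no sensor contradicts it.

If $n'>n$, put $\nu=\lceil n'/p\rceil$. The vectors $(y^{[k,k+\nu-1]},u^{[k,k+\nu-1]})$ in the window span a space of dimension $n'+m\nu$. This is impossible, since they are linear images of $\sigma_\nu(k)\in\mathbb R^{n+m\nu}$.

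If $n'<n$, put $J=\lfloor n'/p\rfloor$ and consider

$$
(y^{[k,k+J]},u^{[k,k+J-1]}),\qquad k\in[t,t+n'+mJ]. \tag{1}
$$

These vectors lie in the window because $\tau_{\rm det}(n')\ge n'+(m+1)J+1$. They are linear images of $\sigma'_J(k)\in\mathbb R^{n'+mJ}$, so they are dependent.

Now take a regular plant of order $n'+1$ with $x(0)\ne0$. Its observability index is at most $J+1$, so Lemma 2 makes its vectors (1) a.s. independent. Padding this plant with zeros shows that the Gram determinant of (1) is a nonzero polynomial on $\Theta_n\times\mathbb R^{mN}$. Hence, for a.e. $\theta\in\Theta_n$, a.s. no fit of order $n'<n$ exists. ∎

## IV. Shortest Attack-Free Interval for Identification

### A. Attack Identification Condition

**Theorem 2.** Suppose that Assumption 1 holds. A function $\tau(\cdot)$ is achievable for identification

1. against causal attacks if and only if $\tau(n)\ge\tau_{\rm id}(n)$ for all $n$;
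2. against offline attacks if and only if $\tau(n)\ge\tau_{\rm off}(n)$ for all $n$.

Sufficiency holds for every regular plant and every initial state. If $N\ge2(m+4)n$, then even an identifier designed for the single order $n$ cannot be correct for a.e. $\theta\in\Theta_n$ with two samples fewer than these lengths.

The formula for $\tau_{\rm id}$ comes from the identity

$$
\tau_{\rm id}(n)=1+\max_{0\le r<n}\Big\{r+n+(m+1)\Big\lceil\frac{n-r}{p}\Big\rceil\Big\}. \tag{2}
$$

To verify it, fix $L=\lceil(n-r)/p\rceil\in[1,\lceil n/p\rceil]$. The largest admissible $r$ is $n-1-p(L-1)$. For this $r$, one plus the expression in braces is $2n+m+1+(m+1-p)(L-1)$. Maximizing over $L$ gives $\tau_{\rm id}(n)$.

Taking $r=0$ if $p\nmid n$, and $r=p-1$ otherwise, shows that $\tau_{\rm id}(n)>\tau_{\rm det}(n)$ whenever $p\ge2$.

The parameter $r$ is a choice made by the attacker. Suppose a forged model shares the first $r$ Markov parameters of an honest sensor. The attacker can then make the two agree $r$ steps ahead without knowing the coming watermark. The price is that the data fix the forged model sooner, after $n+(m+1)\lceil(n-r)/p\rceil$ samples.

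The following proposition shows that no causal strategy does better.

**Proposition 1.** Suppose that Assumption 1 holds, the plant is regular, and the attack is causal. A.s., every fit of any order $n'$ on a window of length $\tau_{\rm id}(n')$ has the following property: if $a_i$ vanishes on the window, then $C'_iA'^jB'=C_iA^jB$ for all $j\ge0$.

*Proof.* See Appendix A. ∎

With one sample fewer, framing defeats every identifier.

**Proposition 2.** Suppose that Assumption 1 holds and $N\ge2(m+4)n$. Let $(\tau,n')$ be either $(\tau_{\rm id}(n)-1,n+1)$ or $(\tau_{\rm id}(n)-2,n)$. There is a family of causal $\lceil N/2\rceil$-clean attacks with $\mathcal A^*=\mathcal P\setminus\{1\}$, one for a.e. plant in $\Theta_{n'}$, with the following property.

If an identifier is correct at $(\theta,\tau)$ for a.e. $\theta\in\Theta_n$, then under these attacks it a.s. returns $\mathcal P$, for a.e. plant in $\Theta_{n'}$.

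The same holds for offline attacks with $\tau_{\rm off}$ in place of $\tau_{\rm id}$.

*Proof.* See Appendix C. ∎

### B. Attack Identification Algorithm

Against causal attacks, run Algorithm 1 with $\tau_{\rm id}$. Against offline attacks, run it separately on each record $(u,y_i)$, with $p=1$ and length function $\tau_{\rm off}$, and return the sensors that it flags. Both procedures have polynomial cost.

*Proof of Theorem 2.* Let the plant be regular. In the causal case, Lemma 3 shows that every compromised sensor is returned a.s. Proposition 1 and (F) show that no honest sensor is.

In the offline case, each $(A,B,C_i)$ is a regular single-output system, and $\tau_{\rm off}$ equals $\tau_{\rm id}$ for $p=1$. A compromised sensor is flagged by Lemma 3. The record of an honest sensor is the same as under the zero attack, to which Proposition 1 applies.

For necessity, suppose $\tau(n)$ is below the stated length for some $n$. Take $N\ge2\max\{(m+4)n,\tau(n+1)\}$ and apply Proposition 2 with $n'=n+1$. The claim for a single order is the case $n'=n$, where $\tau\le N/2$. ∎

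## V. Numerical Example

For $n=2$, $m=1$, and $p=2$, the three lengths are $\tau_{\rm det}=5$, $\tau_{\rm id}=6$, and $\tau_{\rm off}=7$. We exhibit a five-sample forgery. Take the third-order plant

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad x(0)=\begin{bmatrix}1\\0\\1\end{bmatrix},
$$

with honest sensor $y_1=x_1$. For $k\le3$ the attacker reports $y_2(k)=C_1Ax(k)=x_2(k)$. If the first inputs are $0,0,1$, the first four outputs are $(1,0)$, $(0,1)$, $(1,1)$, $(2,1)$. They determine the second-order fit

$$
A'=\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad B'=\begin{bmatrix}1\\-1\end{bmatrix},\quad C'=I_2.
$$

The fit and the plant both give $y_1(4)=1+u(3)$, whatever the watermark is. By reporting $y_2(4)=3-u(3)$, the attacker extends the fit to five samples.

At the sixth sample the plant gives $y_1(5)=1+u(3)+u(4)$, while the fit predicts $3-u(3)+u(4)$. These differ unless $u(3)=1$. A test on five-sample windows therefore raises a justified alarm but accuses the honest sensor. A test on six-sample windows rejects this forgery.

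## VI. Conclusion

We found the shortest attack-free intervals that allow almost-sure detection and identification for almost every watermarked plant of unknown order. Additional sensors shorten detection until $p$ exceeds $n$. For identification they stop helping at $p=m+1$ against causal attacks, and they never help against offline attacks.

The results concern exact data, probability-one guarantees, and the worst location of the interval. We have not studied the numerical conditioning of Algorithm 1, or the gain from a known bound on the number of compromised sensors.

## Appendix A: Proof of Proposition 1

Fix $i$, $n'$, and a window of length $\tau=\tau_{\rm id}(n')$. Count time from the start of the window. Suppose that a fit exists and that $a_i=0$ on the window. Write $c=C_i$, $c'=C'_i$, $h_j=cA^jB$, and $h'_j=c'A'^jB'$.

If $h_j=h'_j$ for all $j<r$, then

$$
cA^jx(k)=c'A'^jx'(k),\qquad 0\le j\le r,\quad 0\le k\le\tau-1-j. \tag{3}
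$$

Indeed, both sides equal $y_i(k+j)-\sum_{l<j}h_{j-1-l}u(k+l)$.

*Case 1: the first index $r$ with $h_r\neq h'_r$ satisfies $r<n'$.* Put

$$
L=\lceil(n'-r)/p\rceil,\qquad M=n'+mL,\qquad \kappa=M+L-1.
$$

By (2), $\kappa+1+r\le\tau-1$. Using the true state, define $\xi(k)=(cA^jx(k))_{j=0}^r$ and

$$
g(k)=\big(\xi^{[k,k+L-1]},\ y^{[k,k+L-1]},\ u^{[k,k+L-1]},\ cA^rx(k+L)\big).
$$

Let $S=\operatorname{span}\{g(0),\dots,g(M-1)\}$. Since the attack is causal, $S$ is known at time $\kappa$, and

$$
g(M)=f+Eu(\kappa),\qquad Ev=(0,\dots,0,v,h_rv),
$$

where $f$ is also known at time $\kappa$. These objects do not refer to the fit. Lemma 1 therefore applies to them simultaneously for the finitely many choices of $i$, $n'$, $r$, and the window.

By (3), $g(k)=\Phi\sigma'_L(k)$ for $k\in[0,M]$, where $\Phi$ computes the corresponding signals of the fit. By (R2), $\Phi$ remains injective when its last row is deleted. Thus $\operatorname{im}\Phi$ contains no nonzero vector supported on the last coordinate.

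The vectors $\sigma'_L(0),\dots,\sigma'_L(M-1)$ form a basis, so $S=\operatorname{im}\Phi$ and $g(M)\in S$. Lemma 1 gives, a.s., $(0,\dots,0,v,h_rv)\in S$ for all $v$. Also,

$$
\Phi(0,\dots,0,v)=(0,\dots,0,v,h'_rv)\in S.
$$

Subtracting gives $h_r=h'_r$, a contradiction. Hence Case 1 has probability zero.

*Case 2: $h_j=h'_j$ for all $j<n'$.* Let $\chi$ be the characteristic polynomial of $A'$. Since $\tau\ge2n'+2$, equation (3) with $r=n'$ and the Cayley–Hamilton theorem give

$$
c\chi(A)x(k)=0,\qquad k\in[1,n'+1]. \tag{4}
$$

Let $q=\min(n,n'+1)$ and $H=[cA^jx(l+1)]_{j,l=0}^{q-1}$. The determinant of $H$ is a polynomial in the inputs. Set $u(0)=\lambda e_1$ and all other inputs to zero. The coefficient of $\lambda^q$ is then the nonzero determinant in (R3). Hence $H$ is a.s. nonsingular.

If $n'<n$, then (4) makes the coefficients of $\chi$ a nonzero left null vector of $H$, which is impossible. Thus $n'\ge n$, and $x(1),\dots,x(n)$ span $\mathbb R^n$. Now (4) gives $c\chi(A)=0$. The sequences $h_j$ and $h'_j$ satisfy the same monic recurrence of order $n'$ and share their first $n'$ terms. They are therefore equal. ∎

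## Appendix B: Two Lemmas for the Lower Bounds

The first lemma shows that a plant of order $n$ can be made to match certain prescribed data, and that its outputs can be produced causally. It uses coordinates of Luenberger type [12]. Prescribing both Markov parameters and a response is related to two-sided interpolation [13].

Fix $r\in[0,n-1]$ and write $n-r=p(L-1)+\rho$ with $\rho\in[1,p]$. Put

$$
L_i=\begin{cases}L,&i\le\rho,\\L-1,&i>\rho,\end{cases}\qquad s_i=n+(m+1)L_i,\qquad s=s_1.
$$

Assume $N\ge r+s$. For a plant $\theta$ of any order, write $h_j=C_1A^jB$ and define

$$
D(\theta,u)=\big(h,\ (y_1^\theta)^{[0,r+s-1]},\ \eta\big),\qquad h=(h_j)_{j<r},\quad \eta=\big((y_i^\theta)^{[0,s_i-1]}\big)_{i\ge2}.
$$

This vector has $d=(m+1)r+\sum_is_i=n(m+p+1)$ entries. For $k<s$, the pair $(D,u)$ determines $\xi(k)=(\xi_j(k))_{j=0}^r$, where

$$
\xi_j(k)=y_1^\theta(k+j)-\sum_{l<j}h_{j-1-l}u(k+l)=C_1A^jx(k). \tag{5}
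$$

Let $\mathcal C\subset\Theta_n$ consist of the plants for which the $n$ rows $C_1A^j$ ($j<r+L$) and $C_iA^j$ ($i\ge2$, $j<L_i$) form the identity matrix. This is an affine space of dimension $d$. Its free coordinates are $B$, $x(0)$, and the rows

$$
\gamma_1=C_1A^{r+L},\qquad \gamma_i=C_iA^{L_i}\quad(i\ge2).
$$

Changes of state coordinates map $GL_n\times\mathcal C$ diffeomorphically onto a subset of $\Theta_n$ of full measure. In particular, a.e. plant in $\mathcal C$ is regular.

**Lemma 4.**

1. The map $(\theta,u)\mapsto(D(\theta,u),u)$ from $\mathcal C\times\mathbb R^{mN}$ to $\mathbb R^d\times\mathbb R^{mN}$ has a rational inverse $(D,u)\mapsto(\Psi(D,u),u)$, defined a.e. Both maps carry laws with a density to laws with a density.
2. For a.e. $(D,u)$, the plant $\theta=\Psi(D,u)$ is a rational function of $(h,\eta,\xi^{[0,s-1]},u^{[0,s-2]})$. For $k<s$, its output $y^\theta(k)$ is a rational function of $(\eta,\xi^{[0,k]},u^{[0,k-1]})$.
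3. If $n'\ge n$ and $(\theta,u)$ has a density on $\Theta_{n'}\times\mathbb R^{mN}$, then $(D(\theta,u),u)$ has a density.

*Proof.* Let $\theta\in\mathcal C$. Put $v_1=\xi_r$ and $v_i=y_i^\theta$ for $i\ge2$, and define

$$
\phi(k)=\big((\xi_j(k))_{j<r},\ (v_i^{[k,k+L_i-1]})_{i\in\mathcal P},\ u^{[k,k+L-2]}\big).
$$

By the choice of coordinates,

$$
\phi(k)=\big(x(k)+Tu^{[k,k+L-2]},\ u^{[k,k+L-2]}\big), \tag{6}
$$

where each entry of $T$ is zero or an entry of $B$. Thus $\phi(k)$ is an invertible linear image of $\sigma_{L-1}(k)$, and $(\phi(k),u(k+L-1))$ is one of $\sigma_L(k)$. Consequently there are rows $\Gamma_i$ such that every trajectory of $(A,B,C)$ satisfies

$$
v_i(k+L-1)=\Gamma_i\phi(k),\qquad i>\rho, \tag{7}
$$

$$
v_i(k+L)=\Gamma_i\big(\phi(k),u(k+L-1)\big),\qquad i\le\rho, \tag{8}
$$

$$
\xi_j(k+1)=\xi_{j+1}(k)+h_ju(k),\qquad j<r. \tag{9}
$$

By (6), the first $n$ entries of $\Gamma_i$ form $\gamma_i$.

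For a.e. $(\theta,u)$, Lemma 2 lets us recover $\theta$ in three steps.

- Equations (7) for $k\in[0,n+m(L-1)-1]$ form a nonsingular linear system for $\Gamma_i$, $i>\rho$. They involve $\xi$ and $v$ only up to time $s-m-2$, and inputs only before that time. These values are all supplied by $(D,u)$. Equation (7) then gives each missing $v_i(k)$, $k\in[s-m-1,s-1]$, recursively from $(\eta,\xi^{[0,k]},u^{[0,k-1]})$.
- Equations (8) for $k\in[0,n+mL-1]$ form a nonsingular linear system for $\Gamma_i$, $i\le\rho$. They involve $\xi$ and $v$ up to time $s-1$, and inputs up to time $s-2$.
- All $\gamma_i$ are now known, and hence so are $A$ and $C$. Running (7)–(9) from rest with impulse inputs gives the Markov parameters, which include the rows of $B$. Finally, (6) gives $x(0)$.

This defines a rational left inverse with the dependence claimed in 2). The two spaces have equal dimension, so the forward map has a nonsingular Jacobian a.e., and its image contains an open set. On that set the left inverse is also a right inverse. By rationality, it is a right inverse a.e. Both maps are local diffeomorphisms outside null sets, so both preserve the existence of a density. This proves 1) and 2).

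For 3), the polynomial map $(\theta,u)\mapsto(D,u)$ has a surjective differential at a suitable point of $\mathcal C\times\mathbb R^{mN}$ padded with zeros. It is therefore a submersion a.e. ∎

The second lemma turns a forged plant into a possible true plant.

**Lemma 5.** Let $\tilde\theta\in\Theta_n$, a second plant $\theta$, and a standard Gaussian input $u$ be jointly distributed. Suppose that $(\tilde\theta,u)$ has a density and that $u^{[\tau,N-1]}$ is independent of $(\tilde\theta,\theta,u^{[0,\tau-1]})$.

Let $y(k)$ be a Borel function of $(\tilde\theta,\theta,u^{[0,k-1]})$, and put $\tilde a=y-y^{\tilde\theta}$. Suppose that, a.s., $\tilde a$ vanishes on $[0,\tau-1]$ and every nonzero $\tilde a(k)$ has support $\mathcal P$.

If a rule is correct at $(\vartheta,\tau)$ against causal attacks for a.e. $\vartheta\in\Theta_n$, then on $(u,y)$ it a.s. gives the answer that is right for $\tilde a$.

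*Proof.* Attack each $\vartheta\in\Theta_n$ as follows. Do nothing before time $\tau$. At time $\tau$, draw $\theta$ from its regular conditional law given $\tilde\theta=\vartheta$ and the observed $u^{[0,\tau-1]}$. From then on inject $\tilde a(k)$, replacing it by zero if its support is not $\mathcal P$. This attack is causal and $\tau$-clean.

Let $e(\vartheta,u)$ be the conditional probability, given $u$, that the rule errs under this attack. By hypothesis, $e=0$ a.e. By the independence assumption, the probability that the rule's answer on $(u,y)$ is wrong for $\tilde a$ equals $\mathbb E\,e(\tilde\theta,u)$. This is zero because $(\tilde\theta,u)$ has a density. ∎

## Appendix C: Proofs of the Lower Bounds

All the lower bounds use one construction. Let $N\ge2(m+4)n$ and $n'\in\{n,n+1\}$. Fix $r$ and $s$ as in Appendix B. Draw $\theta\in\Theta_{n'}$ and $u$ as independent standard Gaussian vectors. Below, *noise* means further independent standard Gaussian variables.

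Form $\tilde D$ from $D(\theta,u)$ as follows. If $n'=n$, add noise to the entry $y_1^\theta(r+s-1)$. Either keep $\eta$ or replace it by noise, as specified in each case below. Let $\tilde\theta$ be $\Psi(\tilde D,u)$, transformed by an independent Gaussian change of state coordinates. Put

$$
\tau=\begin{cases}r+s,&n'=n+1,\\ r+s-1,&n'=n,\end{cases}\qquad \mathcal E=\{k\in[0,N-1]:y_1^\theta(k)=y_1^{\tilde\theta}(k)\}.
$$

By Lemma 4, $(\tilde\theta,u)$ has a density. By (5) and Lemma 4, $\tilde\theta$ is a function of $\theta$, the noise, and $u^{[0,s-2]}$. Since $\tau\ge s-1$, the first two hypotheses of Lemma 5 hold.

**Lemma 6.** A.s., $[0,\tau-1]\subseteq\mathcal E\subseteq[0,(m+4)n-1]$.

*Proof.* The first inclusion holds by construction. Both plants are a.s. regular.

We first show that their transfer functions to sensor 1 differ. If $n'=n+1$, they have different McMillan degrees. If $n'=n$ and they were equal, then by (F) the difference $y_1^\theta-y_1^{\tilde\theta}$ would be a free response of $(A,C_1)$. It vanishes at the first $\tau\ge n$ times, so it would vanish identically. But the added noise makes it nonzero at time $\tau$.

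Let $j$ be the first index at which the Markov parameters $h_j$ and $\tilde h_j$ of sensor 1 differ. The difference system has order at most $2n+1$, so $j\le2n$. For $k\ge s+2n$,

$$
y_1^\theta(k)-y_1^{\tilde\theta}(k)=(h_j-\tilde h_j)u(k-1-j)+\text{a function of }(\theta,\tilde\theta,u^{[0,k-2-j]}).
$$

Here $k-1-j\ge s-1$. Conditionally on the two plants and the earlier inputs, $u(k-1-j)$ is therefore still standard Gaussian, and the difference is a.s. nonzero. Finally, $s\le(m+2)n$. ∎

*Proof of Proposition 2, causal attacks.* Choose $r$ attaining the maximum in (2), so that $r+s=\tau_{\rm id}(n)-1$. Replace $\eta$ by noise. Define the record

$$
y(k)=\begin{cases}y^{\tilde\theta}(k),&k\in\mathcal E,\\ y^\theta(k),&k\notin\mathcal E.\end{cases} \tag{10}
$$

The rows $C_2,\dots,C_p$ of $\theta$ are independent of $(\tilde\theta,u,x)$, and $x(k)\ne0$ a.s. Hence, a.s., $y_i^\theta(k)\ne y_i^{\tilde\theta}(k)$ for all $i\ge2$ and all $k$.

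First view (10) as an attack on $\theta$, with the noise as the attacker's seed. Its support is $\mathcal P\setminus\{1\}$ on $\mathcal E$, and it vanishes elsewhere. By Lemma 6, it is $\lceil N/2\rceil$-clean.

This attack is causal. The attacker draws $\eta$ in advance and, by (5), obtains $\xi(k)$ from $x(k)$ at time $k$. If $n'=n$, the extra noise changes only $\xi_r(s-1)$. Lemma 4 then gives $y^{\tilde\theta}(k)$ at time $k$ for $k<s$, and $\tilde\theta$ itself at time $s-1$. In particular, whether $k\in\mathcal E$ is known at time $k$.

Now view (10) relative to $\tilde\theta$. The difference $y-y^{\tilde\theta}$ vanishes on $\mathcal E\supseteq[0,\tau-1]$ and has support $\mathcal P$ on the nonempty complement of $\mathcal E$. By Lemma 5, the identifier a.s. returns $\mathcal P$. By Fubini's theorem, it does so a.s. for a.e. $\theta\in\Theta_{n'}$. ∎

*Proof of Proposition 2, offline attacks.* Apply the construction with $p=1$ and $r=0$ to sensor 1 alone. Then $s=(m+2)n=\tau_{\rm off}(n)-1$. Complete $\tilde\theta$ with $p-1$ output rows of noise, and define $y$ by (10). The density and independence properties, Lemma 6, and the supports are unchanged. The attack on $\theta$ now uses future inputs, which is allowed. Lemma 5 gives the same conclusion. ∎

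*Proof of the lower bounds in Theorem 1.* Take $r=0$, so that $s=n+(m+1)\lceil n/p\rceil$, and keep $\eta$. We use two instances of the construction.

- If $n'=n$, only $y_1(s-1)$ has been changed. Lemma 4 applies to both plants after a change of coordinates, and its part 2) shows that all their outputs agree on $[0,s-2]$. Here $\tau=s-1$.
- If $p\mid n$ and $n'=n+1$, then every $s_i$ equals $s$. All outputs therefore agree on $[0,s-1]$. Here $\tau=s$.

In both instances the outputs differ at a later time, by Lemma 6. Multiply both output matrices on the left by the same independent Gaussian $p\times p$ matrix. This preserves the density and independence properties. It also gives every nonzero output difference full support a.s.

Apply Lemma 5 with $y=y^\theta$. A detector that is correct at $(\vartheta,\tau)$ for a.e. $\vartheta\in\Theta_n$ must a.s. raise an alarm on this attack-free record. Since $\theta$ has a density and is independent of $u$, the detector raises false alarms on a set of positive measure in $\Theta_{n'}$.

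The first instance rules out every length up to $s-1$, even for a single known order. This includes $\tau_{\rm det}(n)-2$, and also $\tau_{\rm det}(n)-1$ when $p\nmid n$. When $p\mid n$, the second instance, with $N\ge\tau(n+1)$, shows that no achievable function has $\tau(n)\le s=\tau_{\rm det}(n)-1$. ∎
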